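# How Many Bits Is a Stored Sample Worth? Sample–Space Trade-offs for Robust Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chien, Ligett and McGregor estimate robust statistics to within $\epsilon$ from an i.i.d. stream in $\tilde O(\log 1/\epsilon)$ space, charging one unit per stored sample and one unit per bit. We ask how far this can be reduced. We prove that an algorithm that stores $k$ samples and $b$ bits, and distinguishes $N(\epsilon,1)$ from $N(-\epsilon,1)$ after $n$ samples, must satisfy
$$n^{1/3^k}\le 4^b\,(n\epsilon^2)^3\,(2+\log n)^{6k+38}.$$
For fixed $k$, this and the classical $\Omega(\epsilon^{-2})$ bound determine the sample complexity of the test up to a factor $\epsilon^{-o(1)}$, provided that the algorithm has a free clock and $b\ge 8\log\log(1/\epsilon)$.

We also show that estimation with $\tilde O(\epsilon^{-2})$ samples has space complexity $(1+o(1))\log_3\log(1/\epsilon)$ in two settings, with or without a clock. The first is non-redescending M-estimators, assuming robustness, a bounded parameter range and a density of bounded variation. The second is the median of an arbitrary continuous distribution, with error measured in rank. There our algorithm uses only comparisons.

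**Keywords:** data streams, robust statistics, lower bounds, coin problem

## 1 Introduction

An algorithm that reads i.i.d. samples $x_1,\dots,x_n$ can remember the past in two ways: it can keep some of the samples, and it can keep bits computed from them. Chien, Ligett and McGregor [3] charge unit space for a sample and logarithmic space for a counter. In this model they approximate robust M-, L- and R-estimators to within $\epsilon$, typically in $\tilde O(\log 1/\epsilon)$ space. Their algorithm for the median, adapted from [4], uses $\tilde O(\epsilon^{-2})$ samples, which is nearly optimal.

Almost all of this space goes to counters. Counters seem unavoidable, since detecting a bias of $\epsilon$ in $\tilde O(\epsilon^{-2})$ coin tosses takes $\Omega(\log 1/\epsilon)$ bits [1, 2]. That bound, however, says nothing once the algorithm may keep even one real-valued sample. This leads to our question:

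*How many bits of memory can a stored sample replace?*

Roughly, each stored sample triples the value of the bits already available.

**1) Lower Bounds**

Our main result is the inequality in the abstract (Theorem 3.1). Ignoring its last factor, it reads
$$3^k\left(2b+3\log(n\epsilon^2)\right)\ \ge\ \log n .$$
It allows arbitrary computation on the samples. Because the hard distributions are Gaussian, it applies to every statistic that commutes with translations, including the location M-, L- and R-estimators. In particular, estimating such a statistic with $\tilde O(\epsilon^{-2})$ samples takes space at least $\log_3\log(1/\epsilon)-O(\log\log\log(1/\epsilon))$.

**2) Matching Algorithms**

Consider a non-redescending M-estimator, such as the median or Huber's estimator. Suppose that it is robust at the source distribution, that its value lies in $[-1,1]$, and that the source has a density of bounded variation. Then $O(\epsilon^{-2})$ samples and space $\log_3\log(1/\epsilon)+O(1)$ suffice (Theorem 4.1). For these distributions the space bound of [3] can therefore be improved exponentially, and at this sample size no further.

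Under the same assumptions we determine the trade-off for testing whether the statistic is at least $\epsilon$ or at most $-\epsilon$. For fixed $k$, a free clock and $b\ge8\log\log(1/\epsilon)$, the sample complexity is
$$N(\epsilon,k,b)=\max\left\{\epsilon^{-2},\ \left(\epsilon^{-2}\,2^{-2b/3}\right)^{1+1/(3^{k+1}-1)}\right\}\tag{1}$$
up to a factor $\epsilon^{-o(1)}$ (Corollary 3.2 and Theorem 4.3). When $b=o(\log 1/\epsilon)$, the exponents of $1/\epsilon$ for $k=0,1,2,3$ are $3,\ 9/4,\ 27/13,\ 81/40$. One further stored sample turns the test into an estimator.

These algorithms read the low-order digits of the samples, but the saving does not depend on doing so. Using comparisons alone, we find any quantile of any continuous distribution to rank error $\epsilon$, with $\tilde O(\epsilon^{-2})$ samples and space $(1+o(1))\log_3\log(1/\epsilon)$ (Theorem 5.1).

**3) Earlier Work**

The closest lower bounds concern the coin problem, where $k=0$. Braverman, Garg and Woodruff [1] proved the logarithmic bound at the optimal sample size. Braverman, Garg and Zamir [2] located the threshold at $\epsilon^{-3}$ samples, so the first exponent in the list above is theirs. Like them, we follow the acceptance probability through time, and our Lemma 4.4 is a variant of their recursive-majority construction. The new content here is the case $k\ge1$. For clocked algorithms that keep only bits, Wu, Wang and Deng [11] show that estimating a bounded scalar Gaussian mean at the optimal rate takes $\log(1/\epsilon)+O(1)$ bits. Our savings are in the units of [3], and do not reduce the total number of bits.

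Counting stored elements goes back to Munro and Paterson [8]. The idea of encoding state in the choice of retained samples appears in Immorlica et al. [6]. They estimate means while retaining only points from a recent window, and show that in one dimension the window must have nearly logarithmic length. Their lower bound relies on recency, while ours lets samples be kept indefinitely.

Our algorithms also draw on Wald's sequential test [10] and on the quantile search of Guha and McGregor [4]. Hierarchies of medians [9] and random-walk quantile estimates [7] are earlier relatives.

**Notation:** Logarithms are to base 2 unless marked, $[t]=\{1,\dots,t\}$, and $x_I=(x_i)_{i\in I}$. We assume $\epsilon$ is sufficiently small and write $\ell=\log(1/\epsilon)$. Algorithms must succeed with probability at least $2/3$.

## 2 Stored Samples: Background and Preliminaries

We make the accounting of [3] precise as follows.

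**Definition 2.1.** *Between arrivals, a $(k,b)$-algorithm holds $b$ bits and at most $k$ of the samples seen so far, in order of arrival. When a sample arrives, the algorithm applies an arbitrary measurable randomized rule to this sample and its memory. The rule rewrites the bits and decides which samples to keep. The output is computed from the final memory. The algorithm is* clocked *if the rule may depend on the position in the stream. Its* space *is $k+b$.*

The rule may depend on $\epsilon$ and, as in [5], may toss coins of any prescribed bias. Work done within a single update is not charged. Samples are stored unmodified, since a unit cell that could hold any computed real would make counters free.

Fix an odd nondecreasing function $\psi$ with $\sup|\psi|=1$, and let $\Psi(u)=\int\psi(x-u)\,dF(x)$. The associated non-redescending M-estimator $T(F)$ is the point at which $\Psi$ changes sign.

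**Definition 2.2.** *Fix constants $\kappa\in(0,1]$ and $v\ge1$. A distribution $F$ is* regular *if*

- *$|T(F)|\le1$, and $|\Psi(u)|\ge\kappa|u-T(F)|$ for all $|u|\le1$;*
- *$F$ has a density of total variation at most $v$.*

By [3, Lemma 3.4], if $T$ is $(\sigma,\tau)$-robust at $F$ and $z\le\sigma\tau$, then $|\Psi(u)|<z/\tau$ implies $|u-T(F)|\le z$. Robustness therefore gives the required bound on $\Psi$, with $\kappa=\min\{1,1/\tau,\sigma/2\}$.

**Example:** For $F=N(\theta,1)$ we have $T(F)=\theta$. Moreover $-\Psi'(u)=\int\varphi(z+u-\theta)\,d\psi(z)$ is continuous and positive, where $\varphi$ is the standard normal density. So all these Gaussians with $|\theta|\le1$ are regular once $\kappa$ is small enough. When we call a bound tight for regular distributions, we assume that $\kappa$ is this small.

### 2.1 Preliminary Results

We describe algorithms as running until they halt, after which they leave their memory unchanged. By Markov's inequality, cutting the stream off at ten times the expected number of samples loses at most $1/10$ in success probability.

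A *coin* of bias $\gamma$ and cost $m$ is a subroutine that returns $\pm1$. Conditioned on everything before a call, its output has mean $\gamma$ and it reads at most $m$ samples in expectation. For example, rounding $\psi(x-u)$ randomly to $\pm1$ gives a coin of bias $\Psi(u)$ and cost 1 that needs no memory.

**Lemma 2.3.** *If $F$ is regular, any symbol from an alphabet of size $K$ can be written into one stored sample, at an expected cost of at most $2K$ samples.*

*Proof.* Let $f$ be the density, and call the fractional part of $2vx$ the *tag* of $x$. The tag has density $\frac1{2v}\sum_{j\in\mathbb Z}f\big(\frac{j+y}{2v}\big)$ at $y\in[0,1)$. This Riemann sum differs from $\int f=1$ by at most $v/(2v)=1/2$. Divide $[0,1)$ into $K$ equal intervals, one per symbol, and wait for a sample whose tag lies in the desired interval. ∎

We will use the next lemma twice to amplify a bias.

**Lemma 2.4.** *Let $Y_t=Y_0+\sum_{i\le t}\xi_iD_i$, where all variables on the right are independent and*

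- *$Y_0$ is either $0$ or uniform on $(-\frac12,\frac12)$;*
- *the $\xi_i\in\{\pm1\}$ have mean $\gamma$;*
- *the $D_i\in[0,1]$ are identically distributed, with mean $\mu>0$ and $\mathbb E D_i^2\le16\mu^2$.*

*Let $\tau$ be the minimum of the exit time from $(-\frac12,\frac12)$ and a fixed cap, possibly infinite, of at least $1/(4\mu^2)$ steps. Then $\mathbb E\tau\le4/\mu^2$. Also, $\mathbb EY_\tau$ has the sign of $\gamma$, and $|\mathbb EY_\tau|\ge2^{-13}\min\{|\gamma|/\mu,1\}$.*

*Proof.* Put $\tau'=\min\{\tau,t\}$. Since $|Y_{\tau'}|\le3/2$, Wald's identity gives $\mu|\gamma|\,\mathbb E\tau'\le3/2$. Before the exit, each step increases $Y^2$ in expectation by $2Y\mu\gamma+\mathbb ED^2\ge\mu^2-\mu|\gamma|$. Hence $\mu^2\,\mathbb E\tau'\le9/4+3/2<4$. Letting $t\to\infty$ proves the first claim and gives $\mathbb EY_\tau=\mu\gamma\,\mathbb E\tau$.

Let $t_0=\min\{1/(2048\mu^2),\,1/(8\mu|\gamma|)\}$. Up to time $t_0$ the drift is at most $1/8$. By Kolmogorov's inequality, the centered partial sums stay below $1/8$ in absolute value up to that time with probability at least $1/2$. Independently, $|Y_0|\le1/4$ with probability at least $1/2$. So $\Pr[\tau\ge t_0]\ge1/4$, and $\mathbb E\tau\ge t_0/4$ gives the last claim. ∎

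## 3 Location Estimators

This section proves our lower bound.

**Theorem 3.1.** *If a clocked $(k,b)$-algorithm distinguishes $N(\epsilon,1)$ from $N(-\epsilon,1)$ using $n$ samples, then*
$$n^{1/3^k}\le4^b\,(n\epsilon^2)^3\,(2+\log n)^{6k+38}.$$
*This remains true if the algorithm is given the arrival times of its stored samples for free.*

An $\epsilon$-approximation of a statistic that commutes with translations distinguishes $N(2\epsilon,1)$ from $N(-2\epsilon,1)$. The following bounds therefore hold for estimation as well.

**Corollary 3.2.** *For an algorithm as in Theorem 3.1:*

1. *If $k$ is fixed, then $n\ge N(\epsilon,k,b)/\ell^{O(1)}$.*
2. *If $n\le\epsilon^{-2}\ell^{O(1)}$ and $b\le(\log\ell)^{O(1)}$, then $k\ge\log_3\ell-O(\log\log\ell)$. Consequently, at this sample size $k+b\ge\log_3\ell-O(\log\log\ell)$ for every $b$.*

Part 2 also covers algorithms that keep their samples in named registers, since the names can be recorded in $\lceil k\log(k+1)\rceil$ bits.

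The proof compares two runs that agree up to some time and then separate. We show that two runs of an efficient algorithm are rarely in the same state $w$ steps later: the probability is about $1/\sqrt w$. Independent runs would never hold the same new sample, so we let the runs share a random half of the stream. A stored sample of age $a<w$ can then lower the chance of meeting only by a factor of about $a$. Older samples are common to both runs and help very little. Finally, $k$ ages cannot provide a factor $\sqrt w$ at every scale $w$, and the best possible spacing of the ages produces the number 3.

Fix a deterministic clocked algorithm with output $A\in\{0,1\}$, run on i.i.d. samples from any distribution. At time $t$, let $z_t$ be its bits and $I_t\subseteq[t]$ the indices of its stored samples. Call $\Lambda_t=(z_t,I_t)$ the *label* and $M_t=(\Lambda_t,x_{I_t})$ the *state*. Define
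$$g_t=\mathbb E[A\mid x_{[t]}],\qquad d_t=\mathbb E\big[\,|g_{t+1}-g_t|\ \big|\ x_{[t]}\big],\qquad V=\sum_{t=0}^{n-1}\mathbb E d_t .$$
Both $g_t$ and $d_t$ are functions of $M_t$, and we write $d_t=d_t(\Lambda_t,x_{I_t})$. As $g_t$ is a martingale in $[0,1]$,
$$\sum_t\mathbb Ed_t^2\le\sum_t\mathbb E(g_{t+1}-g_t)^2\le\tfrac14 .\tag{2}$$

For $s\le t$ and a fixed label $\lambda=(z,I)$, define the random variable
$$p_{s,t}(\lambda)=\Pr\big[\Lambda_t=\lambda\ \big|\ x_{[s]\cup I}\big].$$
Let $P_{s,t}=p_{s,t}(\Lambda_t)$ be its value at the label that actually occurs. Finally, put $L=2+\log n$ and $q=n^{1/(2\cdot3^k)}$.

**Lemma 3.3.** *For $0\le s<s'\le n$,*
$$\sum_{t=s}^{s'-1}\mathbb E[P_{s,t}\,d_t]\le2^{k+2}\,\mathbb E|g_{s'}-g_s| .$$

*Proof.* Let $H$ be a random set that contains $[s]$ and contains each later index independently with probability $1/2$. Form a second stream by setting $x'_i=x_i$ for $i\in H$ and drawing $x'_i$ afresh otherwise. Primes refer to the run on this stream.

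The process $\Delta_t=g_t-g'_t$ is a martingale with respect to the joint history, and $\Delta_s=0$. Hence $|\Delta_t|$ never decreases in conditional expectation. Suppose that $M_t=M'_t$. Then $\Delta_t=0$, and with probability $1/2$ the two next samples are independent. In that case, averaging over $x'_{t+1}$ first shows that $|g_{t+1}-g'_{t+1}|$ has conditional mean at least $d_t$. Summing the increments of $|\Delta_t|$ gives
$$\frac12\sum_{t=s}^{s'-1}\mathbb E\big[\mathbf 1\{M_t=M'_t\}\,d_t\big]\le\mathbb E|\Delta_{s'}|\le2\,\mathbb E|g_{s'}-g_s| .\tag{3}$$

Now fix a label $\lambda=(z,I)$ and condition on a value of $H$ that contains $I$. If both runs have label $\lambda$, then they have the same state. Given $x_H$, the two runs are independent and identically distributed. Therefore
$$\begin{aligned}\mathbb E\big[\mathbf 1\{\Lambda_t=\Lambda'_t=\lambda\}\,d_t\big]&=\mathbb E\big[\Pr[\Lambda_t=\lambda\mid x_H]^2\,d_t(\lambda,x_I)\big]\\&\ge\mathbb E\big[p_{s,t}(\lambda)^2\,d_t(\lambda,x_I)\big]\\&=\mathbb E\big[\mathbf 1\{\Lambda_t=\lambda\}\,P_{s,t}\,d_t\big].\end{aligned}$$
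The inequality is Jensen's, conditioned on $x_{[s]\cup I}$. We have $\Pr[H\supseteq I]\ge2^{-k}$, so summing over labels yields
$$\mathbb E[\mathbf 1\{M_t=M_t'\}\,d_t]\ge2^{-k}\,\mathbb E[P_{s,t}\,d_t].$$
Substituting this in (3) proves the lemma. ∎

The *age* of index $i$ at time $t$ is $t-i+1$. Let $\Pi_{s,t}(I)$ be the product of the ages at time $t$ of the indices in $I\setminus[s]$.

**Lemma 3.4.** *For every $\eta>0$ and $s\le t$,*
$$\Pr\left[P_{s,t}<\frac{\eta}{2^{b+k}L^k\,\Pi_{s,t}(I_t)}\right]\le\eta .$$

*Proof.* Condition on $x_{[s]}$, which determines $I_s$. For a fixed label $\lambda$ and a number $y>0$,
$$\Pr[\Lambda_t=\lambda,\ p_{s,t}(\lambda)<y]=\mathbb E\big[p_{s,t}(\lambda)\mathbf 1\{p_{s,t}(\lambda)<y\}\big]\le y .$$
It remains to sum the stated thresholds over the labels that can occur. There are $2^b$ choices of $z$. There are at most $2^k$ choices of $I\cap[s]$, because it must be a subset of $I_s$. The sum of $1/\Pi_{s,t}(I)$ over the choices of $I\setminus[s]$ is at most $(1+\sum_{a\le n}1/a)^k\le L^k$. ∎

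**Lemma 3.5.** *Let $1\le a_1\le\dots\le a_j\le n$ with $j\le k$. There is a power of two $w\le n$ such that*
$$\sqrt w\ \ge\ \frac q{\sqrt2}\prod_{i:\,a_i<w}a_i .$$

*Proof.* Put $a_{j+1}=n$ and $B_i=q\,a_1\cdots a_i$, so that $B_0=q$. Suppose that $a_{i+1}<B_i^2$ for all $0\le i\le j$. Then $B_{i+1}<B_i^3$, and so $n<B_j^2\le q^{2\cdot3^j}\le n$, a contradiction. Hence $a_{i+1}\ge B_i^2$ for some $i$. Let $w$ be the largest power of two not exceeding $a_{i+1}$. Then $\sqrt w\ge B_i/\sqrt2$, and only $a_1,\dots,a_i$ can be smaller than $w$. ∎

Together these lemmas bound the total movement of the martingale.

**Lemma 3.6.** $V^3\le2^{b+2k+3}\,L^{k+2}\,n^{3/2}/q$.

*Proof.* We may assume $V>0$. Let $w$ range over the at most $L$ powers of two in $[n]$. Put $s(t,w)=w\lfloor t/w\rfloor$ and
$$Z_t=\sum_w\sqrt w\,P_{s(t,w),t}.$$
We bound $\sum_t\mathbb E[Z_td_t]$ from both sides.

For each $w$, divide time into $\lceil n/w\rceil\le2n/w$ consecutive blocks and apply Lemma 3.3 to each. The increments of $g$ over these blocks have second moments summing to at most $1/4$. By Cauchy–Schwarz, their absolute first moments sum to at most $\frac12\sqrt{2n/w}$. Thus
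$$\sum_t\mathbb E[Z_td_t]\le2^{k+1}L\sqrt{2n}.\tag{4}$$

Set $\eta=V^2/(Ln)$. Call time $t$ *bad* if the event of Lemma 3.4 occurs with $s=s(t,w)$ for some $w$. This has probability at most $L\eta$. By (2) and Cauchy–Schwarz,
$$\sum_t\mathbb E[d_t\mathbf 1\{t\text{ is bad}\}]\le\tfrac12\sqrt{nL\eta}=V/2 .$$
If $t$ is not bad, apply Lemma 3.5 to the ages of the indices in $I_t$ to obtain a scale $w$. Every index in $I_t\setminus[s(t,w)]$ has age less than $w$. So $\sqrt w\ge q\,\Pi_{s(t,w),t}(I_t)/\sqrt2$, and hence $Z_t\ge\eta q/(\sqrt2\,2^{b+k}L^k)$. It follows that
$$\sum_t\mathbb E[Z_td_t]\ge\frac V2\cdot\frac{V^2}{Ln}\cdot\frac q{\sqrt2\,2^{b+k}L^k}.$$
Comparing with (4) finishes the proof. ∎

*Proof of Theorem 3.1.* The acceptance probabilities under the two distributions differ by at least $1/3$. By averaging, we can fix all of the algorithm's randomness so that this remains true. The result is a deterministic clocked algorithm.

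Let $\alpha(\theta)$ be its acceptance probability under $N(\theta,1)$. Differentiating the Gaussian density gives
$$\alpha'(\theta)=\mathbb E\Big[A\sum_t(x_t-\theta)\Big]=\sum_t\mathbb E\big[(g_t-g_{t-1})(x_t-\theta)\big].$$
Splitting according to whether $|x_t-\theta|\le L$, we get $|\alpha'(\theta)|\le LV+ne^{-L^2/2}\le LV+1$.

Let $V_*\ge1$ be the cube root of the bound in Lemma 3.6, which holds for every $\theta$. Integrating over $[-\epsilon,\epsilon]$ gives $1\le12\epsilon LV_*$. Taking sixth powers,
$$n^{1/3^k}\le4^b(n\epsilon^2)^3\,2^{4k+28}L^{2k+10}.$$
The theorem follows because $L\ge2$. ∎

*Proof of Corollary 3.2.* For part 1 we may assume $n\le\epsilon^{-3}$, since $N(\epsilon,k,b)\le\epsilon^{-3}$. Solving the inequality of Theorem 3.1 for $n$ then gives the second term of (1), up to a factor $\ell^{O(1)}$. The first term is the classical $\Omega(\epsilon^{-2})$ bound.

For part 2, a clocked algorithm can ignore extra samples, so we may assume $n\ge\epsilon^{-2}$. We may also assume $k\le\log_3\ell$. Taking logarithms in Theorem 3.1 gives $2\ell/3^k\le(\log\ell)^{O(1)}$, as required. ∎

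## 4 M-estimators

We now show that the lower bound is attained for regular distributions. Constants may depend on $\kappa$.

### 4.1 The Optimal Number of Samples

**Theorem 4.1.** *There is an unclocked algorithm that, for every regular $F$, returns a value within $\epsilon$ of $T(F)$. It reads $O(\epsilon^{-2})$ samples, and stores $\log_3\log(1/\epsilon)+O(1)$ samples and $O(1)$ bits.*

By Lemma 2.3, a stored sample is a memory cell that is slow to write. We therefore split a sequential test into nested random walks, whose higher levels move rarely. If a level receives one input every $U$ samples, it can afford a walk with about $U$ positions. It then produces one output every $U^3$ samples. This is the same cubing that appears in Lemma 3.5.

> **Algorithm 1** Level($j$), with integer parameters $K_0,K_1,\dots$
>
> $y\leftarrow0$.
>
> **repeat**
>
> - Record $y$: in bits if $j=0$, and otherwise by writing it into this level's stored sample.
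> - $y\leftarrow y+{}$Level($j-1$), where Level($-1$) is a given coin.
>
> **until** $|y|=K_j$.
>
> Release this level's memory and return $\mathrm{sign}(y)$.

**Lemma 4.2.** *Let $F$ be regular, and suppose we have a coin of bias $\gamma$ and cost $m\ge1$ that stores no samples. Let $W\ge1$ be an integer, and let $A\ge1$ satisfy*
$$mA^2\le(mW^2/4)^{3^k}.\tag{5}$$
*Then there is a coin of cost $36mA^2$ that returns $-\mathrm{sign}(\gamma)$ with probability at most $e^{-2A|\gamma|}$. It uses $k$ stored samples and $\log W+O(1)$ additional bits.*

*Proof.* Define $K_0=W$, $U_j=m(K_0\cdots K_j)^2$, and $K_j=\lceil2^{-j}U_{j-1}\rceil$ for $j\ge1$. Condition (5) implies $U_0\ge4$. Since $U_j\ge4^{-j}U_{j-1}^3$, induction gives
$$U_j\ge2^{j+2}(U_0/4)^{3^j}.$$
It follows that $K_j\le2^{1-j}U_{j-1}$, and by (5) that $K_0\cdots K_k\ge A$. Let $j^*\le k$ be the first level at which this product reaches $A$. Reduce $K_{j^*}$, and with it $U_{j^*}$, so that $Q=K_0\cdots K_{j^*}$ lies in $[A,2A]$. The new coin is Level($j^*$).

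We use two standard facts about a $\pm1$ walk of bias $\tanh a$, started at $0$ and stopped at $\pm K$. Its final sign has mean $\tanh(Ka)$. Its expected duration is $K\tanh(Ka)/\tanh a\le K^2$, with equality in the limit $a=0$.

By the first fact, the new coin has bias $\tanh(Q\operatorname{artanh}\gamma)$, which gives the error bound. By the second fact and Lemma 2.3, the cost $C_j$ of level $j$ satisfies $C_0\le U_0$ and $C_j\le K_j^2(C_{j-1}+4K_j)$. Hence
$$\frac{C_j}{U_j}\le\frac{C_{j-1}}{U_{j-1}}+2^{3-j},$$
so $C_{j^*}\le9mQ^2\le36mA^2$.

The stored samples form a stack, with those of higher levels arriving earlier. The height of the stack and $O(1)$ bits therefore identify the active level. While a level waits to write, its old sample and one direction bit determine the new position. The new sample replaces the old one on arrival, so each level $j\ge1$ needs only one stored sample. ∎

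*Proof of Theorem 4.1.* Start with the interval $[-1,1]$ and perform $J=\lceil\log_{3/2}(1/\epsilon)\rceil$ stages. At stage $j=0,\dots,J-1$ the interval has length $w_j=2(2/3)^j$. Let $u$ be its midpoint. Apply Lemma 4.2 to the coin of bias $\Psi(u)$, with
$$m=1,\qquad W=4,\qquad A_j=\frac{6(J-j+1)}{\kappa w_j}.$$
Keep the upper two thirds of the interval if the answer is $+1$, and the lower two thirds otherwise. Output the final midpoint.

A stage can lose $T(F)$ only if $|u-T(F)|>w_j/6$ and the answer is wrong. By regularity this has probability at most $e^{-2(J-j+1)}$, and these probabilities sum to less than $0.03$. If no stage loses $T(F)$, the output is within $w_J/2\le\epsilon$ of it.

Since $w_j>2\epsilon(3/2)^{J-j-1}$, we have $\sum_jA_j^2=O(\epsilon^{-2})$, which bounds the cost of the tests. Condition (5) holds for $k=\lceil\log_3\log\max_jA_j\rceil=\log_3\ell+O(1)$.

The stage and the interval are determined by the string of answers so far. There are fewer than $2^{J+1}=O(\epsilon^{-1.71})$ such strings. We keep the current one in an additional sample at the bottom of the stack, and rewrite it after each stage. This costs $O(J\epsilon^{-1.71})=o(\epsilon^{-2})$ samples in total. ∎

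### 4.2 A Fixed Number of Stored Samples

**Theorem 4.3.** *Fix $k\ge0$ and $\delta>0$, and let $b\ge8\log\log(1/\epsilon)$. For sufficiently small $\epsilon$, a clocked $(k,b)$-algorithm distinguishes $T(F)\ge\epsilon$ from $T(F)\le-\epsilon$, for all regular $F$, using $N(\epsilon,k,b)\,\epsilon^{-\delta}$ samples. A clocked $(k+1,b)$-algorithm estimates $T(F)$ to within $\epsilon$ with the same bound.*

When $k$ is too small for (5), we first amplify the bias by a method that wastes samples but needs almost no memory. The method follows [2], and we include a proof of the form we need. From now on, $c=2^{-14}$.

**Lemma 4.4.** *Let $r\ge1/c$ and $h\ge0$ be integers. Suppose a coin of bias $\gamma$ reads one sample and uses no memory. Then there is a clocked coin whose bias has the sign of $\gamma$ and magnitude at least $\min\{(cr)^h|\gamma|,c\}$. It has cost $2(2r^3)^h$, stores no samples, and has $O((h+1)r^3)$ states.*

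*Proof.* The coin of depth 0 is the given one. The coin of depth $i$ uses that of depth $i-1$ to run a $\pm1$ walk from $0$, stopped at $\pm r$ or after $r^2$ steps. From the final position $y$ it returns a sign of mean $y/r$. Lemma 2.4, with constant step size $1/(2r)$, shows that the biases keep their sign and satisfy $|\gamma_i|\ge c\min\{r|\gamma_{i-1}|,1\}$. Induction gives the claimed bias.

To save memory, call a pair (step number, position) a *node*. The walk has at most $2r^3$ non-final nodes. Give a call of depth $i$ a window of $(2r^3)^i$ samples, split into $2r^3$ equal slots. Assign slots to nodes in increasing order of step number. During a slot, the walk calls depth $i-1$ if it is at that slot's node, and otherwise waits.

At any moment the clock names one slot at each depth. It is enough to record the largest depth whose walk is waiting, if there is one, together with that walk's node or final answer. The walks at larger depths are at the nodes named by the clock, and those at smaller depths are not running. This takes at most $h(2r^3+2)+1$ states. Waiting for the start of a window at most doubles the cost. ∎

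*Proof of Theorem 4.3.* Write $N=N(\epsilon,k,b)$ and $R=N\epsilon^2$. The definition (1) gives
$$1\le R\le1/\epsilon\qquad\text{and}\qquad R^{3^{k+1}-1}\,\epsilon^2\,4^{b3^k}\ge1 .\tag{6}$$
Suppose we must find the sign of $\Psi(u)$, given that $|\Psi(u)|\ge\kappa\epsilon/3$.

Apply Lemma 4.4 with $r=\lceil\ell\rceil$ and the least $h$ for which $G=(cr)^h\ge R\epsilon^{-\delta/4}$. Then $h=O(\ell/\log\ell)$. It follows that $G=R\epsilon^{-\delta/4-o(1)}$, and that the cost $m=2(2r^3)^h$ satisfies $G^3\le m\le G^3\epsilon^{-o(1)}$. This coin uses at most $5\log\ell$ bits.

Next apply Lemma 4.2 to it, with
$$W=\lfloor2^b/\ell^6\rfloor,\qquad A=\frac{\ell}{\min\{G\kappa\epsilon/3,\ c\}}=O(\ell)\cdot\max\Big\{1,\frac1{G\epsilon}\Big\}.$$
The total number of bits is at most $b$, and the error probability is at most $e^{-2\ell}$.

We must check (5). If $G\epsilon\ge1$, it holds because $A=O(\ell)$ and $W\ge\ell^2-1$. If $G\epsilon<1$, then $m\ge G^3$ and (6) give
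$$\frac{(mW^2/4)^{3^k}}{mA^2}\ \ge\ \frac{G^{3^{k+1}-1}\,\epsilon^2\,4^{b3^k}}{\ell^{O(1)}}\ \ge\ \frac{\epsilon^{-\delta/2}}{\ell^{O(1)}}\ \ge\ 1 .$$
Since $R^3\le R\epsilon^{-2}=N$, the cost is
$$36mA^2\le\epsilon^{-o(1)}\max\{G^3,\,G\epsilon^{-2}\}\le N\epsilon^{-3\delta/4-o(1)} .$$

Taking $u=0$ gives the test. For estimation, use this coin at every stage of the search in the proof of Theorem 4.1. The biases that matter there have magnitude at least $\kappa w_j/6\ge\kappa\epsilon/3$. The search has $O(\ell)$ stages and stores one more sample. ∎

## 5 Order Statistics

A *comparison-based* algorithm inspects samples only by comparing them with one another, and outputs one of them.

**Theorem 5.1.** *For every $p\in[0,1]$ there is an unclocked comparison-based algorithm that, for every continuous $F$, returns $u$ with $|F(u)-p|\le\epsilon$. It reads $\epsilon^{-2}\ell^{O(1)}$ samples, and stores at most $\log_3\ell+O(1)$ samples and $O(\log\log\ell)$ bits.*

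For the median of a Gaussian, rank error $\epsilon$ implies additive error $O(\epsilon)$. By Corollary 3.2, the space for $p=1/2$ is therefore optimal at this sample size, up to an additive $O(\log\log\ell)$.

Replacing each $x$ by $F(x)$ almost surely preserves all comparisons, so we assume that the samples are uniform on $(0,1)$. We use the value of a stored sample as the position of a walk. The algorithm cannot read this position. It can, however, move it by a small random amount, and notice when it wraps around the end of the interval.

> **Algorithm 2** Amplify(coin; $K$), for real $K\ge1$
>
> Store a fresh sample $y$.
>
> **repeat**
>
> - Toss the coin to get $\xi$.
> - Read fresh samples, marking each with probability $1/K$, until three have been marked.
> - Among all the samples just read, let $z$ be the first one met when moving cyclically from $y$ in direction $\xi$.
> - Note whether this move wraps around, that is, whether $\xi(z-y)<0$. Set $y\leftarrow z$.
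>
> **until** a move wraps around.
>
> Read a fresh sample $x$, and return a sign of mean $\frac23\left(\mathbf 1\{x<y\}-\frac12+\xi\right)$.

**Lemma 5.2.** *If the given coin has bias $\gamma$ and cost $m$, then Algorithm 2 is a coin of cost $2+64K^2(m+3K)$. Its bias has the sign of $\gamma$ and magnitude at least $c\min\{K|\gamma|,1\}$.*

*Proof.* Let $\nu$ be the number of samples read in one move. Then
$$\Pr[\nu=i]=\binom{i-1}2K^{-3}(1-1/K)^{i-3}\qquad(i\ge3),$$
so $\mathbb E\nu=3K$ and $\mathbb E\big[1/\binom{\nu-1}2\big]=K^{-2}$.

The cyclic length $D$ of the move is the minimum of $\nu$ independent uniform variables. It is independent of $\xi$ and of the past. We have
$$\mu=\mathbb ED=\mathbb E\frac1{\nu+1}\ge\frac1{4K},\qquad \mathbb ED^2=\mathbb E\frac2{(\nu+1)(\nu+2)}\le\frac1{K^2}.$$
Thus $\mu\le1/K$ and $\mathbb ED^2\le16\mu^2$.

Until it wraps around, $y-\frac12$ is the walk $Y_t$ of Lemma 2.4, with a uniform start and no cap. The wrap is its exit, and at that point $Y_\tau=y-\frac12+\xi$. The output therefore has mean $\frac23\mathbb EY_\tau$. Lemma 2.4 gives the stated bias, and also $\mathbb E\tau\le64K^2$, which gives the cost. ∎

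*Proof of Theorem 5.1.* We obtain error $2\epsilon$, which suffices after rescaling.

We first build a sign test. Let $k$ be the largest integer with $7(3^k-1)\le\ell$, so that $3^k\le\ell$. Define $K$ by $c^kK^{(3^k-1)/2}\epsilon=1$. Then $\log K=2(\ell+14k)/(3^k-1)$ lies in $[14,70]$.

Starting from a coin of cost 1, nest Algorithm 2 to depth $k$, using $K_j=K^{3^{j-1}}$ at level $j$. Put $Q_j=K_1\cdots K_j=K^{(3^j-1)/2}$, and note that $K_j=KQ_{j-1}^2$. By Lemma 5.2 and induction, level $j$ has cost at most $258^jKQ_j^2$. Since $cK_j\ge1$, its bias has the sign of $\gamma$ and magnitude at least $\min\{c^jQ_j|\gamma|,c\}$.

The top level thus costs $\epsilon^{-2}\ell^{O(1)}$, and its bias has magnitude at least $c$ whenever $|\gamma|\ge\epsilon$. Let $r=\lceil8\ell\rceil$. A majority of $O(\log\ell)$ tosses finds the sign of such a $\gamma$ with error probability at most $1/(100r)$. The tally takes $O(\log\log\ell)$ bits.

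We use this test in a search like that of [4], with random stopping in place of counters. Maintain an interval $(\alpha,\beta)$, initially $(0,1)$. In each round, draw samples until some sample $u$ falls in the interval. Before every such draw, with probability $\epsilon^2$, halt and output a stored endpoint if there is one. Once $u$ is found, round $p-\mathbf 1\{x<u\}$ randomly to a sign, for fresh $x$, to obtain a coin of bias $p-u$. Set $\alpha\leftarrow u$ if the test returns $+1$ on this coin, and $\beta\leftarrow u$ otherwise.

A round on an interval of length $w$ halts with probability at most $\epsilon^2/w$, and fails to halt with probability at most $w/\epsilon^2$. We bound three ways of failing.

1. *The search completes round $r+1$ without halting.* Whatever the test answers, each completed round shrinks the length by a factor of at most $3/4$ in expectation. So this has probability at most $(3/4)^r/\epsilon^2\le\epsilon$.
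2. *It halts in the first $r+1$ rounds on an interval of length at least $\epsilon$.* This has probability at most $(r+1)\epsilon$.
3. *One of the first $r$ tests errs while $|p-u|\ge\epsilon$.* This has probability at most $1/100$.

If none of these occurs, the search halts with $\alpha<p+\epsilon$, $\beta>p-\epsilon$ and $\beta-\alpha<\epsilon$. Both endpoints are then within $2\epsilon$ of $p$, and at least one is a sample. The first $r+1$ rounds have expected cost $\epsilon^{-2}\ell^{O(1)}$.

The stored samples are $\alpha$, $\beta$, $u$, one position for each level, and one candidate $z$ for the level that is currently moving. This makes at most $k+4$. As in Lemma 4.2, the positions form a stack in order of arrival. A suspended level needs nothing besides its position, so $O(1)$ bits suffice apart from the tally. ∎

**Remark:** The exponent in (1) is exact for clocked threshold tests. For estimation with a fixed $k\ge1$, our bounds place the sample complexity only between $N(\epsilon,k,b)$ and $N(\epsilon,k-1,b)$, up to factors $\epsilon^{-o(1)}$. We also leave open the exact exponents without a clock, and matching algorithms for redescending M-estimators and general L- and R-estimators.
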